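# The optimal rate of block-coordinate methods on every asynchronous system

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous block-coordinate methods are usually analyzed one algorithm at a time, under a bound on the delays. We determine how fast *any* method can be on a *given* system. Delays may vary arbitrarily with time, worker and block, and each worker may have access to only some blocks. A two-player game assigns a curvature $\ell$ to every time window. Let $\Theta_\alpha(K)$ be the minimum of $\sum\ell^{-\alpha}$ over all partitions of $[0,K]$ into windows. The best objective error attainable at time $K$ on convex problems is of order $\Theta_{1/2}(K)^{-2}$, and the best squared gradient norm on non-convex problems is of order $\Theta_1(K)^{-1}$. The first statement holds up to subpolynomial factors and the second up to logarithms. The lower bounds apply to all randomized algorithms. For shared memory and for partitioned data, the upper bounds are attained without advance knowledge of the delays.

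## 1 Introduction

We study the complexity of solving

$$\min_{x\in\mathbb R^d}\ P(x)=f(x)+R(x),\qquad R(x)=\sum_{j=1}^m R^{(j)}(x^{(j)}),\tag{1}$$

with workers that compute partial gradients $\nabla_jf$ asynchronously. The variable consists of $m$ blocks, the loss $f$ is smooth, and the regularizer $R$ is convex.

Wu, Magnússon, Feyzmahdavian and Johansson [1] showed that asynchronous block-coordinate descent (Async-BCD) can be tuned to the delays that actually occur. Their rate is governed by the sum of the step-sizes that these delays permit. This leaves a basic question open: which rate does a given pattern of delays permit when the algorithm is unrestricted? We show that the answer is again a sum of step-sizes, but one that belongs to the system and not to any algorithm.

### 1.1 Algorithms and related work

**Async-BCD**: The classical theory treats processors that own their blocks [2]. Shared-memory versions are analyzed in [3–5], and [6] finds how much parallelism the standard stochastic method tolerates. With block constants $\hat L$, initial gap $\Delta$ and delays at most $\tau$, the policies of [1] reach squared stationarity $\varepsilon$ in $O(m\hat L(\tau+1)\Delta/\varepsilon)$ iterations. All these results concern particular iterations.

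**Accelerated coordinate methods**: For $\mu$-strongly convex problems, the best serial method uses $O(\sum_j\sqrt{L_j/\mu})$ partial gradients to halve the error [7]. With uniform mini-batches of size $n$ and global smoothness $L$, the count is $O((m\sqrt{\hat L}+\sqrt{mnL})/\sqrt\mu)$ [8, 9]. The closest asynchronous results are [10, 11]. They retain the serial rate when the delays stay below a threshold that shrinks with $\mu$. The lower bound in [10] covers span methods with i.i.d. blocks and does not depend on the delays. For finite sums, acceleration is known to be compatible with linear speed-up for batches up to the square root of the number of terms [12].

**Complexity of a given system**: Graph oracle models [13] and time complexities [14–16] give lower bounds, often tight, for stochastic gradients and finite sums. In particular, [15] allows arbitrary computation speeds. Periodic updates of dual blocks at different rates are studied in [17]. We know of no published characterization for partial gradients under arbitrary delays.

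**Techniques**: We use accelerated proximal points [18–20], repeated regularization [21], contention resolution [22], randomized levels [23], and the discarding of stale answers as in [14]. Our hard instances adapt the chains of [24, 25].

### 1.2 Contributions

- We define the step-size integral $\Theta_\alpha$ of an arbitrary asynchronous system, and show that it controls the cost of sampling partial gradients (Theorem 1).
- We give methods for convex and non-convex composite problems whose rates are determined by $\Theta_{1/2}$ and $\Theta_1$ (Theorems 2 and 3).
- We prove nearly matching lower bounds for every system and every randomized algorithm (Theorem 4).
- We evaluate the rates on standard systems. Even with fixed worker speeds, the optimal time can exceed both the work bound and the depth bound by a factor $m^{1/4}$.

These are oracle complexity results. Only partial gradients take time, the lower bounds use blocks of large dimension, and the absolute constants of the convex method are very large.

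### Notation and Preliminaries

We write $[m]=\{1,\dots,m\}$ and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The map $U_j$ embeds block $j$ in $\mathbb R^d$. The letter $C$ denotes absolute constants. The following assumption holds throughout.

**Assumption 1.** Each $R^{(j)}$ is proper, closed and convex, $f$ is $L$-smooth, and

$$\|\nabla_if(x+U_jh)-\nabla_if(x)\|\le\sqrt{L_iL_j}\,\|h\|\qquad\text{for all }i,j,x,h.$$

The constants are positive and known, and $\max_jL_j\le L\le\sum_jL_j$.

For $L_j\equiv\hat L$, the displayed condition is Assumption 1 of [1]. Put $L_S=\sum_{j\in S}L_j$, $L_{\min}=\min_jL_j$ and $\rho=L/L_{\min}$. If $h$ is supported on the blocks in $S$, integration gives

$$|D_f(x+h,x)|\le\tfrac12\Big(\sum_j\sqrt{L_j}\,\|h^{(j)}\|\Big)^2\le\tfrac12L_S\|h\|^2.\tag{2}$$

If $\xi$ has independent blocks of mean zero, adding them one at a time gives

$$\mathbb Ef(x+\xi)\le f(x)+\tfrac12\sum_jL_j\,\mathbb E\|\xi^{(j)}\|^2.\tag{3}$$

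## 2 Systems and their step-size integrals

### 2.1 Asynchronous systems

Time takes the values $0,1,2,\dots$. A *job* consists of a worker, a block $j$, a start time and a later end time. It is *running* from its start up to, but excluding, its end. A *system* is a set of offered jobs, finitely many of which end by any given time. It is fixed before the algorithm runs. A set of jobs is *admissible* if no worker runs two of them at once.

An algorithm adaptively launches an admissible set of jobs. At the start of a job it chooses a point $x$, using its random bits and the answers of all jobs that have ended by then. At the end of the job it receives $\nabla_jf(x)$. At time $K$ it outputs a point. The model covers unequal speeds, block-dependent computation times, outages and any placement of the data.

**Delay sequences**: In one important special case the blocks are partitioned into *shards*. Iteration $k$ starts at time $k-\tau_k\ge0$, ends at time $k+1$, and evaluates one block of the algorithm's choice in a shard $g_k$. Formally, each iteration is a separate worker. A single shard models shared memory with consistent reads. Singleton shards model processors that own their blocks, or any prescribed update order.

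An algorithm for this case is *delay-adaptive* if it learns of an iteration and its shard only at its start, and of its delay only at its end.

Nothing after time $K$ affects our results. We therefore assume that from then on the blocks (or shards) are offered cyclically without delay, so that every procedure below terminates.

### 2.2 Hidden curvature

A job is *inside* the window $(s,t]$ if it starts strictly after $s$ and ends by $t$. Let $\mathcal J(s,t)$ be the family of block sets of admissible sets of jobs inside $(s,t]$.

Suppose that one player hides a coupling in a set $S$ of blocks and another searches a set $J\in\mathcal J(s,t)$. The *hidden curvature* $\ell(s,t)$ is the largest $\sigma\in[0,L]$ for which some random set $S\subseteq[m]$ satisfies

$$L_S\ge\sigma\ \text{ always},\qquad \Pr(S\cap J\ne\emptyset)\le\tfrac12\ \text{ for every }J\in\mathcal J(s,t).\tag{4}$$

The number $1/\ell(s,t)$ plays the role of a step-size earned during the window. For $\alpha\in\{\frac12,1\}$, the *step-size integral* is

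$$\Theta_\alpha(K)=\min_{0=t_0<\dots<t_M=K}\ \sum_{r=1}^M\ell(t_{r-1},t_r)^{-\alpha},\tag{5}$$

where $0^{-\alpha}=\infty$ and $\Theta_\alpha(0)=0$. We have $\ell(s,s+1)=L$, and $\ell(s,t)$ is non-increasing in $t$. Hence $\Theta_\alpha$ is finite and non-decreasing.

### 2.3 Tuning the step-size is not enough

**Example 1.** Run Async-BCD with scalar blocks chosen uniformly and $\tau_k=k\bmod n$. In each round, $n$ workers then read the same point. Suppose that the step-sizes sum to $\Gamma$ in every round.

For $f(x)=\frac{\hat L}2(\sum_jx^{(j)})^2$, a round multiplies $\sum_jx^{(j)}$ by $1-\hat L\Gamma$. Stability therefore requires $\Gamma\le2/\hat L$. For $f(x)=\frac\mu2\|x\|^2$, a round multiplies $\mathbb Ex$ by $1-\mu\Gamma/m$. A policy that is safe for the whole class thus needs $\Omega(m\hat L/\mu)$ rounds, however large $n$ is.

By contrast, Theorem 2 needs $(m/n+\sqrt m)\sqrt{\hat L/\mu}\cdot m^{o(1)}$ rounds to halve the error.

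## 3 Optimal delay-adaptive rates

We first show how to sample partial gradients on an arbitrary system. Sections 3.2 and 3.3 build methods from this tool, and Section 3.4 states the lower bounds.

### 3.1 A sampling result for arbitrary systems

**Theorem 1.** *Let $0<\beta\le L$ and $0<q\le\frac12$, and let $\mathcal U$ be a list of $\nu\ge1$ points. Draw $B\subseteq[m]$ by including each $j$ independently with probability $p_j=\min\{1,L_j/\beta\}$. On every system, from every time $s$, there is a procedure, called a* stage, *that ends at a time $t$ and names a set $A\subseteq[m]$ with the following properties.*

1. *The time $t$ and the set $A$ depend only on the system and on $s,\beta,q,\nu$. Moreover, $L_A<2\beta$ and*
$$\Theta_\alpha(t)\le\Theta_\alpha(s)+C\nu\log^2(m\nu/q)\,\beta^{-\alpha}.$$
2. *With probability at least $1-q$ the stage* succeeds: *it obtains $\nabla_jf(u)$ for all $u\in\mathcal U$ and $j\in B\setminus A$. The same holds conditionally on $j_0\in B$, for any fixed $j_0$.*

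*On delay sequences, the delay-adaptive Algorithm 1 is such a procedure.*

*Proof.* See Appendix A.

A stage thus samples all blocks except a set of small total curvature, for which it does not wait. On a general system, the procedure uses the list of offered jobs. On delay sequences, time stamps as in [1] suffice.

Write $p(S)=\sum_{j\in S}p_j$, and let $\Lambda$ be the least positive integer with $2^\Lambda\ge10^4m\nu\Lambda^2/q$.

> **Algorithm 1: a stage with delay-tracking**
>
> 1. Draw $B$ and set $n_g=0$ for each shard $g$. Call $g$ *late* while $n_g<\nu\Lambda^2\max\{1,p(g)\}$. Let $A$ denote the current union of the late shards.
> 2. While $L_A\ge2\beta$:
>    - When an iteration starts in shard $g$, give it an independent uniform pair $(u,j)\in\mathcal U\times(B\cap g)$, or any query if this set is empty. Stamp it with the current stage.
>    - When an answer from $g$ arrives with the current stamp, store it and increase $n_g$ by one. Discard all other answers.
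> 3. Return $A$ and the stored answers.

### 3.2 Convex problems

An accelerated proximal point method with parameter $\sigma$ makes progress of order $\sigma^{-1/2}$ per step. By Theorem 1, this pays for a stage with $\beta$ close to $\sigma$, but not for a full gradient.

We therefore keep the iterates *implicit*. Each of their blocks is a known function of the same block of a few gradients, and we evaluate only the sampled blocks. Proximal steps are computed recursively. Each recursive call summarizes its work by a *single* point, which keeps the list of relevant gradients short.

A subproblem is $\min_v f(w+v)+\psi(v)$, with $w$ explicit and $\psi$ separable and implicit. Set

$$\sigma_i=4^iL_{\min},\quad H=\lceil\log_4\rho\rceil+5,\quad a=\lceil\sqrt H\rceil,\quad N=2^{11+a},\quad\beta_i=\frac{\sigma_{i+a}}{64N^3}=\frac{\sigma_i}{2^{28}N}.$$

The *stack* is the list of points $u_k$ obtained so far by all calls that are still active.

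> **Algorithm 2: $\mathrm{Solve}_i(w,\psi)$**
>
> 1. If $i\ge H$, return $w$.
> 2. Set $y_0=z_0=0$. For $k=0,\dots,N-1$:
> $$c_k=\frac{ky_k+2z_k}{k+2},\quad (u_k,e_k)=\mathrm{Probe}(c_k,i+a),\quad z_{k+1}=z_k+\frac{k+1}4e_k,\quad y_{k+1}=\frac{ky_k+2z_{k+1}}{k+2}.\tag{6}$$
> 3. Return the point $u$ produced by $\mathrm{Probe}(y_N,i+1)$.
>
> **$\mathrm{Probe}(c,i')$**
>
> 1. Run a stage on the stack with $\beta=\beta_i$ and $q=\beta_i/L$.
> 2. If it succeeds, put $\hat c=\sum_{j\in B\setminus A}U_jc^{(j)}/p_j$. Otherwise put $\hat c=0$.
> 3. Let $\psi_c(e)=\psi(c+e)+\frac{\sigma_{i'}}2\|e\|^2$ and $u=\mathrm{Solve}_{i'}(w+\hat c,\psi_c)$.
> 4. Return $u$ and, implicitly, $e=\arg\min_{e'}\langle\nabla f(u),e'\rangle+\psi_c(e')$.

The algorithm is implementable. Block $j$ of $e_k$ is determined by $\nabla_jf(u_k)$, $c_k^{(j)}$ and $\psi^{(j)}$, through one proximal step of $R^{(j)}$. By induction over the active calls, $c^{(j)}$ is therefore determined by the values of $\nabla_jf$ on the stack. The stack has at most $HN$ points, and we pad it to that length.

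A full gradient is obtained by repeating a stage with $\beta=L_{\min}/2$ and $q=\frac12$ until it succeeds, since then $B=[m]$ and $A=\emptyset$. An *exact probe* uses $\hat c=c$ and computes $e$ explicitly from a full gradient at $u$. The complete method has three steps.

1. Run $T$ steps of (6) with $w=x_0$, $\psi=R(x_0+\cdot)$ and exact probes at level $i'=0$. Put $c=y_T$.
2. For $i'=0,\dots,H-6$, make an exact probe at $c$ and replace $c$ by $c+e$.
3. Output the proximal gradient step from $x_0+c$ with step-size $1/\sigma_{H-5}$.

**Theorem 2.** *Let $f$ be convex, and let $P$ have a minimizer within distance $D$ of $x_0$. Put $\omega=\exp(C\sqrt{\log2\rho})\log^2(2m)$. If*

$$\Theta_{1/2}(K)\ge\omega\Big(\frac D{\sqrt\varepsilon}+\frac1{\sqrt{L_{\min}}}\Big),$$

*then with probability at least $0.9$ the method outputs, by time $K$, a point with $P(x)-P^\star\le\varepsilon$.*

*If also $P(x)-P^\star\ge\frac\mu2\operatorname{dist}(x,\arg\min P)^2$ with $0<\mu\le L_{\min}$, a restarted version has the same guarantee with $D/\sqrt\varepsilon$ replaced by $\mu^{-1/2}\log(2+\mu D^2/\varepsilon)$.*

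*Proof.* See Appendix B.

We have $\omega=m^{o(1)}$ whenever the block constants are within a factor $\mathrm{poly}(m)$ of each other. The additive term is dominated once $\varepsilon\le L_{\min}D^2$.

### 3.3 Non-convex problems

As in [1], stationarity is measured by the vector $\tilde\nabla P(x)$ with blocks

$$\tilde\nabla_jP(x)=L_j\big(\operatorname{prox}_{R^{(j)}/L_j}(x^{(j)}-\nabla_jf(x)/L_j)-x^{(j)}\big).$$

For $R=0$ its norm is $\|\nabla f(x)\|$. One step of the method, from the point $x$, is as follows.

1. Draw $i\in\{0,\dots,\lceil\log_2\rho\rceil+1\}$ with probability $2^{-i-1}$. With the remaining probability, do nothing.
2. Run consecutive stages on the list $(x)$ with $\beta=L,L/2,\dots,2^{-i}L$ and $q=1/(2m)$. Let $A_0,\dots,A_i$ be their sets and $B$ the last sample. Put $E_i=(A_0\cap\dots\cap A_{i-1})\setminus A_i$, where the empty intersection is $[m]$.
3. If the last stage succeeds, apply a proximal gradient step of size $1/(8L_j)$ to every block $j\in B\cap E_i$.

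The output is a uniformly random iterate.

**Theorem 3.** *Let $P(x_0)-\inf P\le\Delta$. If*

$$\Theta_1(K)\ge C\log^2(2m)\log(2\rho)\Big(\frac\Delta\varepsilon+\frac1L\Big),$$

*then with probability at least $0.9$ the method outputs, by time $K$, a point with $\|\tilde\nabla P(x)\|^2\le\varepsilon$.*

*Proof.* See Appendix C.

Both methods interact with the system only through stages. They are therefore delay-adaptive on delay sequences, with no bound on the delays.

### 3.4 Matching lower bounds

**Theorem 4.** *Fix a system, a time $K\ge1$, constants as in Assumption 1, and $D,\Delta>0$. Consider any randomized algorithm, which may know the system in advance. For blocks of sufficiently large dimension and $R=0$:*

1. *There is a convex $f$, with a minimizer within distance $D$ of $x_0$, such that with probability at least $0.9$ the output satisfies*
$$f(x)-f^\star\ge\frac{D^2}{C\,\Theta_{1/2}(K)^2\log^2(2+\sqrt L\,\Theta_{1/2}(K))}.$$
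2. *There is an $f$ with $f(x_0)-\inf f\le\Delta$ such that with probability at least $0.9$ the output satisfies*
$$\|\nabla f(x)\|^2\ge\frac\Delta{C\,\Theta_1(K)\log(2+L\,\Theta_1(K))}.$$

*Proof.* See Appendix D.

## 4 Explicit rates

**Proposition 1.**

1. *Let $L_j\equiv\hat L$, and let $\mathcal J(s,t)$ consist of all sets of at most $b$ blocks. If $b>m/2$, then $\ell(s,t)=0$. Otherwise*
$$\tfrac14\min\{L,m\hat L/b\}\le\ell(s,t)\le\min\{L,m\hat L/b\}.$$
2. *For singleton shards, $\ell(s,t)=\min\{L,L_S\}$, where $S$ is the set of blocks with no job inside $(s,t]$.*
3. *Suppose that $\ell(s,s+n)=\ell_n$ for all $s$, and that $\ell_n=0$ for large $n$. Then $K/\Theta_\alpha(K)\to Q_\alpha:=\max_nn\ell_n^\alpha$ as $K\to\infty$.*

*Proof.* See Appendix E.

Part 1 makes (5) explicit for every shared-memory delay sequence, with $b=\#\{k<t:k-\tau_k>s\}$.

In the setting of part 3 and for small $\varepsilon$, the optimal time is $Q_{1/2}D/\sqrt\varepsilon$ for convex problems and $Q_1\Delta/\varepsilon$ for non-convex problems, up to the factors in Theorems 2–4. For $L_j\equiv\hat L$ and $m\ge2$, substitution gives the following table. In the second row, worker $i$ may start any block at any time and needs $h_i$ time units, and $t(b)$ is the least time in which $b$ jobs can be completed.

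| System | Jobs that fit inside a window of length $n$ | $Q_\alpha$, up to constants |
|---|---|---|
| Shared memory, delay $\tau$ | $(n-\tau-1)_+$ | $m\hat L^\alpha+(\tau+1)L^\alpha$ |
| Fixed worker speeds | $\sum_i\lfloor(n-1)/h_i\rfloor$ | $\max_{1\le b\le m/2+1}t(b)\min\{L,m\hat L/b\}^\alpha$ |
| Cyclic order, no delay | $n-1$ | $mL^\alpha$ |

- **Bounded delays.** The first row replaces the product $m\hat L(\tau+1)$ of [1] by a sum. It also replaces the mini-batch term $\sqrt{mnL}$ for $n$ workers by $n\sqrt L$.
- **Work and depth do not determine the time.** Let $L=m\hat L$, with one worker of time $1$ and $m$ workers of time $\sqrt m$. Then $t(b)=\min\{b,\sqrt m\}$. For $\alpha=\frac12$, the depth term ($b=1$) and the work term ($b\approx m/2$) are both of order $\sqrt{m\hat L}$. The term $b=\sqrt m$ equals $m^{3/4}\sqrt{\hat L}$.
- **Cyclic order.** In the worst case, no method with cyclic access gains more than a logarithm over full gradient methods. For the classical cyclic iteration, a gap to random sampling was proved in [26].

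## 5 Conclusions

A single game, played window by window, determines the convex and non-convex complexity of block-coordinate optimization on every asynchronous system, up to subpolynomial factors. On delay sequences, time stamps suffice to attain these rates.

We have not determined whether the factor $\exp(C\sqrt{\log 2\rho})$ is necessary. The lower bounds also leave room for faster methods when the blocks are scalars.

# Appendices

## A Proof of Theorem 1

**Windows.** Let $W=10\nu\Lambda^2$, and note that $\Lambda=O(\log(m\nu/q))$. Put $t_0=s$. For $r=1,\dots,W$, let $t_r$ be the first time with $\ell(t_{r-1},t_r)<\beta$. Splitting off the last time unit gives

$$\Theta_\alpha(t_r)\le\Theta_\alpha(t_{r-1})+\beta^{-\alpha}+L^{-\alpha}.$$

It therefore suffices to finish by time $t_W$.

Fix $r$. By the minimax theorem, some random admissible set of jobs inside $(t_{r-1},t_r]$ meets every $S$ with $L_S\ge\beta$ with probability greater than $\frac12$. Let $x_a$ be the probability that it contains job $a$, and let $x_j$ be the sum of $x_a$ over the jobs of block $j$. Then $\sum_{j\in S}x_j>\frac12$ whenever $L_S\ge\beta$.

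Put $A_r=\{j:x_j<p_j/4\}$. We claim that $L_{A_r}<\beta$. Otherwise $p(A_r)\ge1$. A minimal $S\subseteq A_r$ with $p(S)\ge1$ has $L_S\ge\beta$ and $p(S)<2$. Hence $\sum_{j\in S}x_j<\frac12$, a contradiction.

Let $\bar A$ be the set of blocks that lie in more than $W/2$ of the sets $A_r$. Summing over $r$ gives $L_{\bar A}<2\beta$.

**General systems.** Take $A=\bar A$ and $t=t_W$. For every $r$ and $j\notin A_r$, independently choose a job $a_r(j)$ of block $j$, picking $a$ with probability $x_a/x_j$. A *rival* of $j$ in window $r$ is another block $j'\in B\setminus A_r$ whose job $a_r(j')$ is running on the same worker when $a_r(j)$ starts.

By admissibility, the $x_a$ of the jobs running on one worker at one time sum to at most $1$. Also $p_{j'}\le4x_{j'}$. Given $a_r(j)$, the number of rivals is thus a sum of independent indicators with mean at most $4$. The mean is at most $5$ after conditioning on $j_0\in B$. For such a sum $X$ we have $\mathbb E2^X\le e^5$. Hence, except with probability $mWe^52^{-\Lambda}\le q/2$, every pair $(r,j)$ has fewer than $\Lambda$ rivals.

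Mark each pair $(r,j)$ independently with probability $1/(2\Lambda)$. Launch $a_r(j)$ if $j\in B$, the pair is marked, and no rival is marked. The launched jobs are admissible, because of any two overlapping jobs one is running when the other starts.

Condition on $B$ and on job choices with fewer than $\Lambda$ rivals everywhere. Each $j\in B\setminus A$ has at least $W/2$ windows in which it is launched independently with probability at least $1/(4\Lambda)$. Assign $5\Lambda^2$ of these windows to each $u\in\mathcal U$. Some pair $(u,j)$ is then missed with probability at most $m\nu e^{-\Lambda}\le q/2$.

**Delay sequences.** The counters of Algorithm 1 do not depend on its random choices, so neither do $t$ and $A$.

Suppose that shard $g$ has $b$ iterations inside window $r$. If $b=0$, then $g\subseteq A_r$. If $b\ge1$, then

$$p(g)\le4\sum_{j\in g}x_j+p(A_r)\le4b+1\le5b.$$

A shard that is not contained in $\bar A$ therefore delivers at least $\frac W{10}\max\{1,p(g)\}$ answers by time $t_W$, and is no longer late. So the stage ends by $t_W$.

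Put $\bar p=\max\{1,p(g)\}$. Even conditionally on $j_0\in B$, we have $\mathbb E2^{|B\cap g|}\le2e^{\bar p}$. Hence $|B\cap g|\le\Lambda\bar p$ except with probability $2e\,2^{-\Lambda}$. When this bound holds and $g$ is not late, each pair in $\mathcal U\times(B\cap g)$ is missed with probability at most $e^{-\Lambda}$. The total failure probability is at most $2em2^{-\Lambda}+m\nu e^{-\Lambda}\le q$. ∎

## B Proof of Theorem 2

For a subproblem $(w,\psi)$, let $F(v)=f(w+v)+\psi(v)$ have minimum $F^\star$ and minimizer $v^\star$. Define

$$F_u(v)=f(u)+\langle\nabla f(u),w+v-u\rangle+\psi(v)\le F(v),\qquad\operatorname{gap}(u)=F^\star-\min F_u.$$

If $\psi$ is $\sigma$-strongly convex and $v_u$ minimizes $F_u$, then adding and subtracting $F_u(v^\star)$ gives

$$\operatorname{gap}(u)\ge D_f(w+v^\star,u)+\tfrac\sigma2\|v_u-v^\star\|^2.\tag{7}$$

The Moreau envelope $M(c)=\min_eF(c+e)+\frac{\sigma'}2\|e\|^2$ is convex and $\sigma'$-smooth, with the same minimum and minimizers as $F$. Its gradient is $-\sigma'e^\star$, where $e^\star$ attains the minimum. If $F$ is $\sigma$-strongly convex and $\sigma\le\sigma'$, then $M$ is $\frac\sigma2$-strongly convex. Put $\delta=2^{-10}$.

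**Lemma 1.** *If $\psi$ is $\sigma_i$-strongly convex, then from any start time $u=\mathrm{Solve}_i(w,\psi)$ satisfies $\mathbb E\operatorname{gap}(u)\le\delta\sigma_i\|v^\star\|^2$.*

**Lemma 2.** *Suppose that Lemma 1 holds at level $i'$, and put $\sigma'=\sigma_{i'}$. Let $\psi$ be convex. Run any number $N\ge1$ of steps of (6) with probes at level $i'$. Suppose that the probes are exact, or that they use $\beta\le\sigma'/(64N^3)$ and $q=\beta/L$. Then*

$$\mathbb EM(y_N)-F^\star\le8\sigma'\|v^\star\|^2/N^2,\qquad\mathbb E\|y_N\|^2\le6\|v^\star\|^2.$$

We first derive the theorem from these lemmas.

**Accuracy.** Let $M_i$ be the envelope of $F=P(x_0+\cdot)$ with parameter $\sigma_i$. For $T=\lceil D\sqrt{160\sigma_0/\varepsilon}\rceil$, Lemma 2 gives $\mathbb EM_0(y_T)-P^\star\le\varepsilon/20$.

By Lemma 1 and (7), an exact probe at level $i$ has $\mathbb E\|e-e^\star\|^2\le2\delta\|e^\star\|^2$. Hence

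$$\mathbb EM_{i+1}(c+e)\le F(c+e^\star)+2\sigma_i\mathbb E\|e-e^\star\|^2\le M_i(c).$$

Since $\sigma_{H-5}\ge L$, the final proximal gradient step has value at most $M_{H-5}(c)$. The expected error of the output is therefore at most $\varepsilon/20$.

Under quadratic growth, $M_0(c)-P^\star\ge\frac\mu4\operatorname{dist}(c,\arg\min F)^2$. By Lemma 2, a run of $\lceil8\sqrt{\sigma_0/\mu}\rceil$ steps halves the expected squared distance. After $r$ runs, each started at the end point of the previous one, $\mathbb EM_0-P^\star\le2^{-r}\mu D^2$. A total of $T=O(\sqrt{\sigma_0/\mu}\log(2+\mu D^2/\varepsilon))$ steps therefore suffices.

**Time.** Call the increase of $\Theta_{1/2}$ the *cost*. A call at level $i<H$ makes $N$ calls at level $i+a$ ("jumps") and one call at level $i+1$. Let $n_i$ be the number of level-$i$ calls in the recursion tree of one exact probe.

A sequence of $J$ jumps and $k$ unit moves contributes at most $2^{11J-k}$ to $\sum_i2^{-i}n_i$. The unit moves form $J+1$ runs, and summing over their lengths gives $2^{11J}2^{J+1}$. Below level $H$ we have $J\le\sqrt H$. Hence

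$$\sum_{i<H}2^{-i}n_i\le4\cdot2^{12\sqrt H}.$$

A level-$i$ call runs $N+1$ stages. By Theorem 1, each costs at most $CHN^{3/2}\log^2(2m\rho)\,2^{-i}\sigma_0^{-1/2}$. A full gradient has expected cost at most $C\log^2(2m)\sigma_0^{-1/2}$.

The method makes at most $T+H$ exact probes and computes at most $T+H$ full gradients. For a suitable constant in $\omega$, its expected total cost is thus at most $\Theta_{1/2}(K)/20$. Since $\Theta_{1/2}$ is non-decreasing, Markov's inequality for the cost and for the error proves the theorem. ∎

### B.1 The error of one probe

Assume Lemma 1 at level $i'$ and condition on the past. The probe should solve $(w+c,\psi_c)$. This problem has value $M(c)$ and minimizer $e^\star$. The probe instead solves the shifted problem $(w+c+\zeta,\psi_c)$, where $\zeta=\hat c-c$. Let $M_\zeta$ and $e_\zeta$ be its value and minimizer. Let $\eta$ and $\eta_\zeta$ be the gaps of the returned point $u$ in the two problems. We prove

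$$\mathbb E\eta\le\frac{4\delta}{\sigma'}\|\nabla M(c)\|^2+9\beta\|c\|^2.\tag{8}$$

For an exact probe this follows from Lemma 1, with $\beta=0$.

*Size of the shift.* On success, $\zeta$ equals $-\sum_{j\in A}U_jc^{(j)}+\xi$, where $\xi^{(j)}=(\mathbf 1_{j\in B}/p_j-1)c^{(j)}$ for $j\notin A$ and $\xi^{(j)}=0$ otherwise. On failure, $\zeta=-c$. Use $D_f\ge0$, (2), (3) and $L_j(1/p_j-1)\le\beta$. For any fixed $x$ and $t$, we get

$$\mathbb ED_f(x+t\zeta,x)\le\tfrac{t^2}2(L_A+\beta+qL)\|c\|^2\le2t^2\beta\|c\|^2.\tag{9}$$

*Effect on the minimizer.* Put $\bar x=w+c+e^\star$ and $\bar g=\nabla f(\bar x)$, so that $-\bar g\in\partial\psi_c(e^\star)$. Convexity of $f$ and strong convexity of $\psi_c$ give

$$M_\zeta\ge M(c)+\langle\bar g,\zeta\rangle+\tfrac{\sigma'}2\|e_\zeta-e^\star\|^2.\tag{10}$$

Comparing $e_\zeta$ with $e^\star$ in the shifted problem gives

$$M_\zeta+\tfrac{\sigma'}2\|e_\zeta-e^\star\|^2\le M(c)+\langle\bar g,\zeta\rangle+D_f(\bar x+\zeta,\bar x).$$

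Hence $\sigma'\|e_\zeta-e^\star\|^2\le D_f(\bar x+\zeta,\bar x)$. By Lemma 1 and (9),

$$\mathbb E\eta_\zeta\le\delta\sigma'\mathbb E\|e_\zeta\|^2\le2\delta\sigma'\|e^\star\|^2+4\delta\beta\|c\|^2.\tag{11}$$

*Effect on the gap.* The two linearized objectives differ by the constant $\langle\nabla f(u),\zeta\rangle$. So (10) gives $\eta\le\eta_\zeta+\langle\nabla f(u)-\bar g,\zeta\rangle$. The three-point identity reads

$$0\le D_f(\bar x+2\zeta,u)=D_f(\bar x+2\zeta,\bar x)+D_f(\bar x,u)-2\langle\nabla f(u)-\bar g,\zeta\rangle.$$

By (7), $D_f(\bar x,u)\le\eta$. Therefore $\eta\le2\eta_\zeta+D_f(\bar x+2\zeta,\bar x)$. Now (9) and (11) give (8).

*The resulting gradient estimate.* Put $g=-\sigma'e$. The envelope $M_u$ of $F_u$ satisfies $M_u\le M$, $M_u(c)=M(c)-\eta$ and $\nabla M_u(c)=g$. Together with (7), this yields

$$M(z)\ge M(c)-\eta+\langle g,z-c\rangle\ \ \text{for all }z,\qquad\|g-\nabla M(c)\|^2\le2\sigma'\eta.\tag{12}$$

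### B.2 Proof of Lemma 2

Let $\Gamma_k=k(k+1)/(8\sigma')$, $\gamma_k=\Gamma_{k+1}-\Gamma_k$ and $\theta_k=\gamma_k^2/\Gamma_{k+1}\in[\frac1{4\sigma'},\frac1{2\sigma'}]$. With $g_k=-\sigma'e_k$, the recursion (6) becomes

$$\Gamma_{k+1}c_k=\Gamma_ky_k+\gamma_kz_k,\qquad z_{k+1}=z_k-\gamma_kg_k,\qquad y_{k+1}=c_k-\theta_kg_k.$$

Define $V_k=\Gamma_k(M(y_k)-F^\star)+\frac12\|z_k-v^\star\|^2$. Apply the first part of (12) at $y_k$ and $v^\star$, with weights $\Gamma_k$ and $\gamma_k$, and then use the smoothness of $M$:

$$\frac{V_{k+1}-V_k}{\Gamma_{k+1}}\le M(y_{k+1})-M(c_k)+\eta_k+\frac{\theta_k}2\|g_k\|^2\le\eta_k+\theta_k\Big(\tfrac34\|g_k\|^2-\langle\nabla M(c_k),g_k\rangle\Big).$$

Any two vectors satisfy $\frac34\|g\|^2-\langle b,g\rangle\le-\frac18\|b\|^2+\frac54\|g-b\|^2$. By the second part of (12), the right-hand side above is at most $\frac94\eta_k-\|\nabla M(c_k)\|^2/(32\sigma')$. Since $9\delta\le\frac1{32}$, (8) gives

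$$\mathbb EV_{k+1}\le\mathbb EV_k+21\beta\,\Gamma_{k+1}\mathbb E\|c_k\|^2.$$

Suppose that $\mathbb EV_l\le\|v^\star\|^2$ for all $l\le k$. Then $\mathbb E\|z_l\|^2\le6\|v^\star\|^2$. The same bound holds for $y_l$ and $c_l$, which are convex combinations of $z_0,\dots,z_l$. Thus, for $k<N$,

$$\mathbb EV_{k+1}\le\Big(\frac12+\frac{126\beta N^3}{4\sigma'}\Big)\|v^\star\|^2\le\|v^\star\|^2.$$

Both claims follow by induction, since $\Gamma_N\ge N^2/(8\sigma')$. ∎

### B.3 Proof of Lemma 1

Write $\sigma=\sigma_i$. If $i\ge H$, then $\sigma\ge L/\delta$. Since $-\nabla f(w+v^\star)\in\partial\psi(v^\star)$, the function $F_w$ has a subgradient of norm at most $L\|v^\star\|$ at $v^\star$. Hence

$$\operatorname{gap}(w)\le\Big(\frac L2+\frac{L^2}{2\sigma}\Big)\|v^\star\|^2\le\delta\sigma\|v^\star\|^2.$$

Now let $i<H$, and assume the lemma at all higher levels. Lemma 2 and the strong convexity of the envelope give

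$$\mathbb E\|y_N-v^\star\|^2\le\frac4\sigma\cdot\frac{8\cdot4^a\sigma}{N^2}\|v^\star\|^2=2^{-17}\|v^\star\|^2.$$

For the last probe, $c=y_N$ and $\sigma'=4\sigma$. The function $M_u$ is $\frac\sigma2$-strongly convex, so

$$\min F_u=\min M_u\ge M(c)-\eta-\|g\|^2/\sigma.$$

Using $F^\star\le M(c)$ and (12), we obtain $\operatorname{gap}(u)\le17\eta+2\|\nabla M(c)\|^2/\sigma$. Finally, (8) and $\|\nabla M(c)\|\le4\sigma\|c-v^\star\|$ give

$$\mathbb E\operatorname{gap}(u)\le48\sigma\mathbb E\|c-v^\star\|^2+153\beta_i\mathbb E\|c\|^2\le(48\cdot2^{-17}+918\cdot2^{-28})\sigma\|v^\star\|^2\le\delta\sigma\|v^\star\|^2.\qquad∎$$

## C Proof of Theorem 3

Condition on the current point $x$ and the current time. By Theorem 1, this determines the sets $A_i$ at all levels, whether or not their stages are run. The last set is empty, so the sets $E_i$ partition $[m]$.

Fix the drawn level $i$, and put $\beta=2^{-i}L$ and $E=E_i$. Then $\min\{L,L_E\}\le4\beta$. In particular, $p_j\ge L_j/(4\beta)$ for $j\in E$.

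Let $d_j$ be the proposed displacement of block $j$. The optimality condition of the proximal step gives

$$\langle\nabla_jf(x),d_j\rangle+R^{(j)}(x^{(j)}+d_j)-R^{(j)}(x^{(j)})\le-8L_j\|d_j\|^2.\tag{13}$$

Put $h=\sum_{j\in B\cap E}U_jd_j$ and $Y=\sum_{j\in E}p_jL_j\|d_j\|^2$. By (2), (3) and $L$-smoothness,

$$\mathbb ED_f(x+h,x)\le2\beta\|\mathbb Eh\|^2+\tfrac12Y\le\tfrac52Y.$$

By (2), $|D_f(x+h,x)|\le\frac m2\sum_{j\in B\cap E}L_j\|d_j\|^2$. The conditional failure bound in Theorem 1 shows that restricting the last expectation to successful stages changes it by at most $Y/4$.

Each $j\in E$ is updated with probability at least $p_j/2$. With (13), the expected change of $P$ is at most $(-4+\frac52+\frac14)Y\le-Y$.

The norm of the gradient mapping is non-increasing in the step-size [27, Theorem 10.9]. Hence $8L_j\|d_j\|\ge\|\tilde\nabla_jP(x)\|$, and

$$Y\ge\frac1{256\beta}\sum_{j\in E}\|\tilde\nabla_jP(x)\|^2.$$

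Level $i$ is drawn with probability $\beta/(2L)$. One step therefore decreases $P$ by at least $\|\tilde\nabla P(x)\|^2/(512L)$ in expectation. A uniformly chosen point among the first $T=\lceil10240L\Delta/\varepsilon\rceil$ iterates has $\mathbb E\|\tilde\nabla P\|^2\le\varepsilon/20$.

In each step, stage $i$ is run with probability at most $2^{-i}$, and it increases $\Theta_1$ by at most $C\log^2(2m)2^i/L$. The expected total increase is at most $CT\log^2(2m)\log(2\rho)/L\le\Theta_1(K)/20$. Two applications of Markov's inequality finish the proof. ∎

## D Proof of Theorem 4

Take $\alpha=\frac12$ in the convex case and $\alpha=1$ otherwise. We may assume $x_0=0$. The rescaling $f\mapsto a^2f(\cdot/a)$ preserves Assumption 1, so it suffices to treat one value of $D$ or $\Delta$.

### D.1 Routes

Fix an optimal partition in (5), and write $\ell_r=\ell(t_{r-1},t_r)>0$. It has $M\le L^\alpha\Theta_\alpha(K)$ windows. Put $k=2+\lceil\log_2M\rceil$.

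A *route* is a sequence of links, each with a stiffness $\lambda_i$ and a support $S_i\subseteq[m]$. It has one segment per window. Segment $r$ consists of:

- links with support $[m]$ and stiffnesses $L,L/2,L/4,\dots$, for as long as these exceed $\ell_r$;
- then $k$ links of stiffness $\ell_r$, whose supports are independent copies of the random set in (4).

Number the links $1,\dots,T$. The stiffnesses are deterministic, and

$$\lambda_i\le\min\{L,L_{S_i}\},\qquad\lambda_i\ge\lambda_{i-1}/2,\qquad Z:=\sum_i\lambda_i^{-\alpha}\le(k+4)\Theta_\alpha(K).$$

The distributions satisfying (4) form a rational polytope, so we may choose them rational. The random route is then uniform on a finite multiset $\mathcal X$.

Given an admissible set of jobs and a route $\chi$, define its progress $\pi_\chi$ recursively. A job with start $s$ and block $j$ *reveals* link $i$ if $\pi_\chi(s)=i-1$ and $j\in S_i$. The value $\pi_\chi(t)$ is the largest link revealed by a job that has ended by time $t$, or $0$ if there is none.

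**Lemma 3.** *For every admissible set of jobs, at least half of the routes have $\pi_\chi(K)<T$.*

*Proof.* Let $J_r$ be the set of blocks of those jobs that are inside window $r$. By (4), with probability at least $1-M2^{1-k}\ge\frac12$, every segment $r$ has, among its last $k-1$ links, one whose support misses $J_r$. Fix such a route. Let $T_r$ be the last index of segment $r$, with $T_0=0$.

Suppose that $\pi_\chi(t_{r-1})\le T_{r-1}$. The missed link has index $i\ge T_{r-1}+2$, so a job that reveals it starts after $t_{r-1}$. Its block is not in $J_r$, so it ends after $t_r$. Links are revealed in order, and hence $\pi_\chi(t_r)<i\le T_r$. The lemma follows by induction. ∎

### D.2 The hard functions

We place one chain along every route, in orthogonal coordinates. Each block has a component $x^{(j)}_{\chi,i}\in\mathbb R^n$ for every route $\chi$ and link $i$. For unit vectors $e_{\chi,i}\in\mathbb R^n$, define

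$$v_{\chi,i}(x)=\sum_{j\in S_i}\sqrt{L_j/L_{S_i}}\;x^{(j)}_{\chi,i},\qquad\xi_{\chi,i}(x)=\langle e_{\chi,i},v_{\chi,i}(x)\rangle.$$

The linear forms $\xi_{\chi,i}$ are orthonormal. The seminorm $\|h\|_\lambda^2=\sum_{\chi,i}\lambda_i\xi_{\chi,i}(h)^2$ is at most $L\|h\|^2$. It is at most $L_j\|h\|^2$ if $h$ is supported on block $j$. Put $\gamma=1/(2T+2)$, $y_{\chi,0}=1$ and

$$G(x)=\sum_{\chi\in\mathcal X}\sum_{i=1}^T\varphi_i(y_{\chi,i-1},y_{\chi,i}),$$

with the following choices.

**Convex case.** Let $y_{\chi,i}=\lambda_i^{1/4}\xi_{\chi,i}$ and $\varphi_i(a,b)=c_i\varphi(a-b)$. Here $c_i=\frac18\min\{\sqrt{\lambda_{i-1}},\sqrt{\lambda_i}\}$ with $\lambda_0=\lambda_1$. The function $\varphi$ is given by $\varphi(0)=0$ and $\varphi'(z)=\min\{(z-\gamma)_+,1\}$. Then $\sum_i1/c_i\le16Z$ and $\varphi\ge\frac12(\varphi')^2$.

**Non-convex case.** Let $y_{\chi,i}=\lambda_i\xi_{\chi,i}$. Following [25], put

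$$\varphi_i(a,b)=\kappa\lambda_i^{-1}\big(\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b)\big).$$

Here $\Phi(b)=4+2\arctan b$. The function $\Psi$ is smooth and non-decreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. The bracket and its first two derivatives are bounded. Both of its partial derivatives are non-positive, and the one in $b$ is at most $-1$ when $|a|\ge1\ge|b|$.

In both cases the second derivative of $G$, as a bilinear form, is bounded by $\frac12\|h\|_\lambda\|h'\|_\lambda$. In the convex case this follows from $(a-b)^2\le2a^2+2b^2$. In the non-convex case it follows from $\lambda_i\ge\lambda_{i-1}/2$, for a small absolute constant $\kappa$. Thus $G$ satisfies the smoothness conditions with halved constants. In both cases, link $i\ge2$ vanishes near any point where $|y_{\chi,i-1}|,|y_{\chi,i}|<\gamma/2$.

**Large queries.** Choose $b_0\ge1$ such that $G$, and every sum $\tilde G$ of some of its links, satisfies $|\tilde G(x)|\le b_0(1+\|x\|)$ and $\|\nabla\tilde G\|\le b_0$. For $r_0\ge1$, let $\phi$ be smooth and convex, with $\phi(z)=0$ for $z\le-r_0$, $\phi(z)=z$ for $z\ge r_0$, and $\phi''\le1/r_0$. Define

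$$O(x)=2b_0\sqrt{r_0^2+\|x\|^2}-7b_0r_0,\qquad f=G+\phi(O-G).$$

This is a smoothed maximum of $G$ and $O$. It satisfies $f\ge G$ and is convex when $G$ is. We have $f=G$ for $\|x\|\le r_0$ and $f=O$ for $\|x\|\ge9r_0$, and the same holds with any $\tilde G$ in place of $G$. The gradient is

$$\nabla f=(1-\phi')\nabla G+\phi'\nabla O.\tag{14}$$

Its Lipschitz constants exceed those of $\nabla G$ by at most $(2b_0+9b_0^2)/r_0$. So Assumption 1 holds for large $r_0$. We may enlarge $b_0$ and then $r_0$, independently of $n$ and of the vectors $e_{\chi,i}$.

### D.3 Unrevealed links stay hidden

**Lemma 4.** *For large $n$, the vectors $e_{\chi,i}$ can be chosen so that the following holds with probability at least $0.9$. The output has $\|x\|>9r_0$, or $|y_{\chi,T}(x)|<\gamma/2$ for at least half of the routes.*

*Proof.* Draw the vectors independently and uniformly, and fix the random bits of the algorithm. In the *ideal run*, a job with start $s$ is answered using the function built from only the links $i\le\pi_\chi(s)+1$ of each route. Treat the output as a query with start $K$. The number of relevant queries is at most some $n_0$ that depends only on the system and $K$.

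Call the ideal run *good* if every query $x$ with start $s$ and $\|x\|\le9r_0$ has $|y_{\chi,i}(x)|<\gamma/2$ for all $\chi$ and all $i>\pi_\chi(s)$. In a good run, the omitted links vanish near each such query, and they do not affect larger queries. By induction on time, the real run then equals the ideal run, and Lemma 3 gives the conclusion.

It remains to show that the ideal run is likely to be good. Fix $(\chi,i)$ and write $e=e_{\chi,i}$. An ideal answer depends on $e$ through the scalar $\xi_{\chi,i}(x)$ and through a term parallel to $e$. The latter occurs only if $i\le\pi_\chi(s)+1$ and the block lies in $S_i$. In that case $\pi_\chi\ge i$ when the answer arrives.

Delete this term from all answers. The modified run makes the same queries as the ideal run as long as $\pi_\chi<i$. List its queries $x_1,x_2,\dots$ by start time. Given the other vectors, each query is determined by the products $\langle e,v_{\chi,i}(x_l)\rangle$ for earlier $l$.

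Apply Gram–Schmidt to the vectors $v_{\chi,i}(x_l)$. Given the earlier products, the remaining component of $e$ has norm at most $1$ and is rotation invariant in at least $n-n_0$ dimensions. The projection of $e$ on the span of all these vectors therefore has expected squared norm at most $n_0/(n-n_0)$.

Since $\|v_{\chi,i}(x)\|\le\|x\|$, Markov's inequality and a union bound over $(\chi,i)$ show that the run is good with probability tending to $1$ as $n\to\infty$. The bound is uniform in the random bits. Averaging yields a fixed choice of the vectors. ∎

### D.4 Conclusion of the proof

Work on the event of Lemma 4.

**Convex case.** The point $x^\star=\sum_{\chi,i}\lambda_i^{-1/4}\nabla\xi_{\chi,i}$ has all $y_{\chi,i}=1$ and $\|x^\star\|^2=|\mathcal X|Z=:D^2$. For $r_0\ge D$, it minimizes $f$, with value $0$.

If $|y_{\chi,T}|<\gamma$, then $\sum_i(y_{\chi,i-1}-y_{\chi,i}-\gamma)\ge\frac12$. Hence $\sum_i\varphi'(y_{\chi,i-1}-y_{\chi,i})\ge\frac12$. By the Cauchy–Schwarz inequality, this route contributes at least $1/(8\sum_ic_i^{-1})\ge1/(128Z)$ to $G$. If this happens for half of the routes, then

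$$f(x)\ge\frac{|\mathcal X|}{256Z}=\frac{D^2}{256Z^2}.$$

If instead $\|x\|>9r_0$, then $f(x)\ge r_0$, which exceeds this bound for large $r_0$. The estimate for $Z$ proves part 1.

**Non-convex case.** We have $f(0)-\inf f\le C\kappa|\mathcal X|Z=:\Delta$.

Suppose first that $\phi'\ge\frac12$ in (14). Then $\|x\|>r_0$, so $\|\nabla O\|\ge\sqrt2b_0$ and $\|\nabla f(x)\|\ge b_0/5$.

Otherwise $\|x\|\le9r_0$, and half of the routes have a first index $i\ge1$ with $|y_{\chi,i}|<1$. For each of these routes, the derivative of $G$ along $\nabla\xi_{\chi,i}$ is at most $-\kappa$. The derivative of $O$ in this direction is at most $2b_0/(\lambda_ir_0)\le\kappa/4$ for large $r_0$. By (14), the derivative of $f$ is at most $-\kappa/4$.

These directions are orthonormal. For large $b_0$, both alternatives therefore give

$$\|\nabla f(x)\|^2\ge\frac{\kappa^2|\mathcal X|}{32}\ge\frac\Delta{CZ}.$$

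This proves part 2. ∎

## E Proof of Proposition 1

**Part 1.** The cases $b=0$ and $b\ge m$ are immediate. Otherwise, a uniformly random set $J$ of $b$ blocks misses a given set of $r$ blocks with probability at most $(1-b/m)^r$. Thus (4), with sets of at least $r\ge1$ blocks, forces $b\le m/2$ and $r\le m/b$. Conversely, let $b\le m/2$. A uniformly random set of $\lfloor m/(2b)\rfloor\ge m/(4b)$ blocks satisfies (4) by a union bound.

**Part 2.** The set $[m]\setminus S$ belongs to $\mathcal J(s,t)$ and contains every other member. The deterministic choice $S$ is therefore feasible in (4), and every feasible random set lies in $S$ with positive probability.

**Part 3.** A window of length $n$ contributes at least $n/Q_\alpha$ to (5), so $\Theta_\alpha(K)\ge K/Q_\alpha$. Windows of a maximizing length $n^\star$ give $\Theta_\alpha(K)\le(K+n^\star)/Q_\alpha$. ∎
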